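# Dimension reduction for Bayes rules with normal predictors: polynomial-time error limits and matching low-degree lower bounds

Claude

*Autonomous unpublished manuscript*

## Summary

A classifier needs only one level set of the class probability, and this set may depend on a few linear combinations of the predictors even when the probability depends on all of them. We study the recovery of a fixed number of such combinations from $n$ observations on $p$ standard normal predictors, when they are linked to the class probability only through a convex integral constraint. For each integer $m\ge2$ we give a variational formula for an error level $e_m$. For any fixed $\varepsilon>0$, a polynomial-time method uses $O(p^{m/2})$ observations to find a subspace of bounded dimension with error at most $e_m+\varepsilon$. Low-degree and statistical query methods cannot improve on $e_m$ when $n\le p^{(m+1)/2-\varepsilon}$. If the constraint fixes the Bayes rule, a second formula gives matching bounds for the excess classification risk. Under a margin condition and local smoothness of the decision boundary, the exponent at which the errors vanish stays bounded as the margin weakens if and only if the Bayes rule is the sign of a polynomial.

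*Some key words*: Central discriminant subspace; Hermite polynomial; Low-degree method; Margin condition; Statistical query; Weighted classification.

## 1. Introduction

Classification with many predictors often begins with a reduction of dimension. For $X\in\mathbb R^p$ and $Y\in\{-1,+1\}$, the usual requirement is that the class probability $\eta(X)=\mathrm{pr}(Y=1\mid X)$ satisfy

$$\eta(X)=\eta_0(B^{\mathrm T}X)\tag{1}$$

for some $p\times k$ matrix $B$. The smallest such $\mathrm{span}(B)$ is the central subspace. It is the target of sliced inverse regression (Li, 1991) and of principal support vector machines (Li et al., 2011), neither of which gives more than one direction for a binary response.

Shin et al. (2017) obtained further directions by fitting weighted classifiers aimed at the level sets $\{x:\eta(x)\ge\pi\}$. They argued that dimension reduction should neither estimate $\eta$ nor restrict it strongly, because learning $\eta$ is harder than classifying. Their theory nevertheless rests on (1), which makes every level set low-dimensional. Classification with weight $\pi$ needs only

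$$\mathrm{sign}\{\eta(X)-\pi\}=f(B^{\mathrm T}X)\tag{2}$$

for some $f:\mathbb R^k\to\{-1,+1\}$. For $\pi=1/2$, the smallest such $\mathrm{span}(B)$ is the central discriminant subspace of Cook & Yin (2001).

The difference can be seen in one of the examples of Shin et al. (2017), where $Y=\mathrm{sign}\{(X_1+0.5)(X_2-0.5)^2+\epsilon\}$ with a normal error $\epsilon$. The central subspace has dimension two, but the Bayes rule for $\pi=1/2$ uses $X_1$ alone. If $\epsilon$ is multiplied by a positive function of all the predictors, the central subspace can become $\mathbb R^p$ while the Bayes rule stays the same. How well can $B$ be recovered in such problems, and from how many observations?

The closest results come from learning theory. Under (1) with normal predictors, Damian et al. (2025) showed that $p^{\max(1,m/2)}$ observations suffice in polynomial time, where $m$ is their generative leap exponent, and gave a matching low-degree bound for a related testing problem; see also Troiani et al. (2024). For adversarially corrupted labels, Diakonikolas et al. (2025) grew a subspace using conditional moments of order $m$. Their upper bound is $p^{O(m)}$, their statistical query lower bound is $p^{\Omega(m)}$, and the errors in the two bounds differ by a multiple of the noise level. Diakonikolas et al. (2026) studied robust learning with log-concave predictors. For linear rules under (2), Diakonikolas et al. (2021) gave a polynomial-time method for zero intercept under Tsybakov's margin condition. Diakonikolas et al. (2022) allowed an intercept under Massart noise and found the exponent of $p$ up to a constant factor.

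In this article we obtain upper and lower bounds that agree in both the exponent and the limiting error. We take $X$ to be standard normal and $k$ to be fixed, and allow any convex integral constraint between $\eta(X)$ and $B^{\mathrm T}X$. The upper bounds are attained in polynomial time. The lower bounds apply to low-degree and statistical query methods, two standard restricted models of computation. In this sense the best error is constant for sample sizes between $p^{m/2}$ and $p^{(m+1)/2}$, and we identify the constant for subspace estimation in § 2 and for classification in § 3.

The answer is not the worst case of the known answers under (1). When $\eta$ may depend on other predictors, it can lead a method to a direction that is close to the correct one and then conceal the remaining error. We show in § 4 that this can make the exponent arbitrarily large even though $O(p)$ observations suffice for every law in the model that satisfies (1). All proofs are in the Appendix.

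## 2. Estimation of the index space

### 2·1. Population level

Our model consists of all pairs $(\eta,B)$ with $B^{\mathrm T}B=I_k$ and

$$E\,\psi\{B^{\mathrm T}X,\eta(X)\}\le1.\tag{3}$$

Suprema of expected errors below are taken over these pairs. We make the following assumptions.

*Assumption* 1. The observations are independent copies of $(X,Y)$, with $X\sim N_p(0,I_p)$, and $k$ is fixed.

*Assumption* 2. The Borel function $\psi:\mathbb R^k\times[0,1]\to[0,\infty]$ does not depend on $p$ and is convex and lower semicontinuous in its second argument. The model is not empty.

No smoothness of $\eta$ is required. If $\psi(z,\cdot)$ is zero on a closed interval and infinite elsewhere, then (3) confines $\eta(X)$ to an interval determined by $B^{\mathrm T}X$. Single points give (1). The intervals of a grid of weights give the model in which only the slice containing $\eta(X)$ is low-dimensional. Two versions of (2) are also covered:

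$$f(B^{\mathrm T}X)\{\eta(X)-\pi\}\ge\delta,\tag{4}$$

where $0<\delta\le\min(\pi,1-\pi)$, and

$$f(B^{\mathrm T}X)\{\eta(X)-\pi\}>0,\qquad E|\eta(X)-\pi|^{-\alpha}\le K,\tag{5}$$

where $\alpha>0$. The first is the condition of Massart & Nédélec (2006). The second is a moment form of the margin condition of Tsybakov (2004).

For a subspace $V$ with orthogonal projection $P_V$, we use the loss

$$\mathcal L(V)=\|(I_p-P_V)B\|_{\mathrm F}^2=\mathrm{tr}(C),\qquad C=\mathrm{cov}(B^{\mathrm T}X\mid P_VX).$$

The dimension of $V$ may exceed $k$ but must stay bounded as $p$ grows. If it equals $k$, then $2\mathcal L(V)=\|P_V-BB^{\mathrm T}\|_{\mathrm F}^2$.

Let $\mathcal C$ be the set of symmetric $k\times k$ matrices with eigenvalues in $[0,1]$, and let $Z,Z'$ be independent $N_k(0,I_k)$ vectors. For $C\in\mathcal C$, put

$$S=(I_k-C)^{1/2},\qquad G=SZ-C^{1/2}Z',\qquad W=C^{1/2}Z+SZ'.$$

Then $G$ and $W$ are independent standard normal vectors and $Z=SG+C^{1/2}W$. Here $Z$ represents the index, $G$ the part already found, and $W$ the part still missing.

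Let $\mathcal E$ be the set of random variables $\zeta=\zeta(Z,Z')\in[0,1]$ with $E\psi(Z,\zeta)\le1$. Write $h_b$ for the orthonormal Hermite polynomial with multi-index $b$.

**Definition 1.** A pair $(C,\zeta)\in\mathcal C\times\mathcal E$ is *hidden to order $m$* if

$$E\{\zeta h_b(W)\mid G\}=0\qquad(1\le|b|\le m).$$

Let $\mathcal H_m$ be the set of these pairs and $\mathcal C_m$ the set of matrices that occur in them, and define

$$e_m=\max_{C\in\mathcal C_m}\mathrm{tr}(C).\tag{6}$$

The set $\mathcal C_m$ contains zero and is compact by Lemma A1. The numbers $e_m$ do not depend on $p$, and they decrease to a limit $e_\infty$.

There is also a dual description. Let $\mathcal Q_m(C)$ be the space of square-integrable variables of the form $\sum_{1\le|b|\le m}c_b(G)h_b(W)$.

**Proposition 1.** *Under Assumption 2, $C\notin\mathcal C_m$ if and only if some $q\in\mathcal Q_m(C)$ has $\inf_{\zeta\in\mathcal E}E(\zeta q)>0$. For model (4), this inequality is*

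$$E\big[w_\pi\{f(Z)\}\{f(Z)q\}_-\big]<\delta\,E\big[\{f(Z)q\}_+\big],\tag{7}$$

*where $w_\pi(1)=1-\pi$, $w_\pi(-1)=\pi$ and $u_\pm=\max(\pm u,0)$.*

The left-hand side of (7) is a hinge loss with the class weights of Shin et al. (2017). The question is therefore whether a conditionally centred polynomial separates the two level sets well enough.

### 2·2. Finite-sample estimation

Let $H_j(x)$ be the symmetric Hermite tensor defined by $\langle H_j(x),v^{\otimes j}\rangle=h_j(v^{\mathrm T}x)$ for unit vectors $v$. Given a subspace $V$, write $x_V$ and $x_\perp$ for the coordinates of $x$ in orthonormal bases of $V$ and $V^\perp$. For an integer $N$, let $\Phi_V(x)$ be the matrix with entries

$$h_a(x_V)\,H_j(x_\perp)_{i_1\cdots i_j}\qquad(|a|\le N;\ j=1,\ldots,m),$$

with rows indexed by $i_1$ and columns by $(a,j,i_2,\ldots,i_j)$. The candidate matrix is

$$M_V=T_VT_V^{\mathrm T},\qquad T_V=E\{Y\Phi_V(X)\}.$$

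Conditioning on directions already found and unfolding Hermite tensors follow Damian et al. (2025) and Diakonikolas et al. (2025). As in the former, we avoid products of an observation with itself. From the sample means $\hat T_1$ and $\hat T_2$ of two independent batches we form

$$\hat M=(\hat T_1\hat T_2^{\mathrm T}+\hat T_2\hat T_1^{\mathrm T})/2.\tag{8}$$

Under (3), $M_V$ need not have low rank, and its leading eigenvectors need not lie in $\mathrm{span}(B)$. We therefore collect more than $k$ directions, and find each by repeatedly discarding most of the remaining space. Fix integers $r>k$ and $d\ge16$, and put $n_0=\lfloor n/(8r+1)\rfloor$. Starting from $V_0=\{0\}$, carry out the following steps for $t=1,\ldots,r$, always with $V=V_{t-1}$ and with fresh batches.

*Step* 1. Set $\mathcal A=V^\perp$ and $s=0$.

*Step* 2. While $\dim\mathcal A>d$, compute (8) from batches of size $\lceil2^{-s}n_0\rceil$ and restrict it to $\mathcal A$ as a quadratic form. Replace $\mathcal A$ by the span of the eigenvectors with the $\lfloor(\dim\mathcal A)/16\rfloor$ largest eigenvalues, and increase $s$ by one.

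*Step* 3. Compute (8) from batches of size $n_0$. Let $v_t$ be a leading unit eigenvector of its restriction to $\mathcal A$, and set $V_t=V_{t-1}+\mathrm{span}(v_t)$.

The estimator is $\hat V=V_r$. If $n_0\ge p$, each direction uses at most $8n_0$ observations, so at least $n_0$ remain for § 3. For fixed tuning constants the running time is polynomial in $n$ and $p$. The steps themselves do not involve $\psi$ or $\pi$.

### 2·3. Large-sample properties

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $m\ge2$ and $\varepsilon>0$. There are constants $N,r,d$ and $c$, depending only on $(\psi,k,m,\varepsilon)$, such that*

$$\sup E\,\mathcal L(\hat V)\le e_m+\varepsilon$$

*whenever $p\ge r+k$ and $n\ge c\,p^{m/2}$.*

For the lower bounds, identify a subspace with its projection matrix, in Frobenius norm, and a classifier with an element of $L^2\{N_p(0,I_p)\}$. We consider two kinds of method as $p\to\infty$.

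A method has *degree $D\ge1$* if its output is within $o(1)$ in mean square, uniformly over the model, of a polynomial of total degree at most $D$ in $X_1,\ldots,X_n$. The coefficients may depend arbitrarily on the responses. See Schramm & Wein (2022) for the low-degree approach to estimation.

A *statistical query method* (Kearns, 1998) adaptively chooses at most $J$ functions of $(X,Y)$ with values in $[-1,1]$. For each it receives the expectation with an error of at most $n^{-1/2}$. It is assessed under the least favourable errors.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, let $m\ge2$, and let $p\to\infty$. Consider either*

*(a) a method of degree $D$, with $D^3n^{2/(m+1)}=o(p)$; or*

*(b) a statistical query method, with $\log(2Jn)\,n^{2/(m+1)}=o(p)$.*

*If the method returns a subspace $\tilde V$ of bounded dimension, then*

$$\liminf_{p\to\infty}\ \sup E\,\mathcal L(\tilde V)\ge e_m.$$

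When $n\asymp p^a$ with $m/2<a<(m+1)/2$, both theorems apply and give the same value $e_m$. The degree may then be a small power of $p$, and the number of queries may be exponential in a small power of $p$.

Without computational restrictions there is only one error level.

**Proposition 2.** *Under Assumptions 1 and 2, for each $\varepsilon>0$ some estimator of bounded dimension has worst-case expected loss at most $e_\infty+\varepsilon$ from $O(p)$ observations. As $p\to\infty$, every estimator of bounded dimension has worst-case expected loss at least $e_\infty-o(1)$, whatever the sample size.*

## 3. Classification after dimension reduction

### 3·1. Population level

We now require the constraint to determine a Bayes rule.

*Assumption* 3. There are $\pi\in(0,1)$ and a Borel function $f:\mathbb R^k\to\{-1,+1\}$ such that $\psi(z,t)=\infty$ whenever $f(z)(t-\pi)<0$.

This covers (4) and (5), and also the model with no margin condition. A classifier $g:\mathbb R^p\to\{-1,+1\}$ has weighted risk $E[w_\pi(Y)I\{Y\ne g(X)\}]$, which exceeds the Bayes risk by

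$$\mathcal R(g)=\tfrac12E\big[\{\eta(X)-\pi\}\{f(B^{\mathrm T}X)-g(X)\}\big].$$

The counterpart of (6) is the largest cost of observing only $G$ in a hidden pair:

$$\rho_m=\tfrac12\max_{(C,\zeta)\in\mathcal H_m}\big\{E|\zeta-\pi|-E|E(\zeta\mid G)-\pi|\big\}.\tag{9}$$

### 3·2. Estimation

Let $g_1,g_2,\ldots$ list the functions from $\mathbb R^k$ to $\{-1,+1\}$ whose positive set is a finite union of dyadic cubes. Take a finite net of the orthonormal $k$-frames $R$ in $\hat V$, and an integer $j_0$. Among the rules $g_j(R^{\mathrm T}x)$ with $j\le j_0$ and $R$ in the net, let $\hat g$ minimize the empirical weighted risk on the unused observations. Let $\hat B$ be its frame. The number of rules does not depend on $p$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and let $m\ge2$.*

*(i) For each $\varepsilon>0$ there are tuning constants and a constant $c$, all independent of $n$ and $p$, such that $\sup E\,\mathcal R(\hat g)\le\rho_m+\varepsilon$ whenever $p\ge r+k$ and $n\ge c\,p^{m/2}$.*

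*(ii) Every classifier $\tilde g$ produced by a method of type (a) or (b) in Theorem 2 satisfies $\liminf_{p\to\infty}\sup E\,\mathcal R(\tilde g)\ge\rho_m$.*

The classifiers in (ii) need not reduce dimension at all. Thus, in the range where both parts apply, reducing the dimension first costs arbitrarily little worst-case accuracy relative to any method in these classes.

### 3·3. Determination of the exponent

For the rest of this section we consider model (5), with $K$ large enough for it to be nonempty. Call $v\ne0$ an invariant direction if, for every real $s$, $f(z+sv)=f(z)$ for almost all $z$. The absence of such directions means that no column of $B$ is redundant after any rotation. Define

$$m^*=\min\{m\ge2:e_m=0\},$$

with $m^*=\infty$ if the set is empty.

**Corollary 1.** *Suppose that Assumption 1 and (5) hold and that $f$ has no invariant direction. Then $e_\infty=0$, and both $e_m$ and $\rho_m$ are positive for $2\le m<m^*$. If $m^*<\infty$, then for each $\varepsilon>0$ and all large $p$ the method of § 3·2 achieves*

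$$\sup E\,\mathcal R(\hat g)\le\varepsilon,\qquad\sup E\|\hat B\hat B^{\mathrm T}-BB^{\mathrm T}\|_{\mathrm F}^2\le\varepsilon$$

*from $O(p^{m^*/2})$ observations.*

If $3\le m^*<\infty$, Theorems 2 and 3 with $m=m^*-1$ show that the exponent $m^*/2$ cannot be lowered by methods of type (a) or (b). We now relate $m^*$ to the geometry of the decision boundary.

*Assumption* 4. There are points $z_1,\ldots,z_k$ and infinitely differentiable functions $F_1,\ldots,F_k$ such that $F_i(z_i)=0$, $f=\mathrm{sign}(F_i)$ almost everywhere near $z_i$, and the gradients $\nu_i=\nabla F_i(z_i)$ are linearly independent.

This assumption concerns only $k$ small patches of the boundary. Elsewhere $f$ is arbitrary.

**Theorem 4.** *In model (5), suppose that Assumption 4 holds.*

*(i) The function $f$ has no invariant direction, and $m^*<\infty$.*

*(ii) If $f$ is almost everywhere the sign of a polynomial, then $m^*$ has an upper bound that does not depend on $\alpha$ or $K$.*

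*(iii) Otherwise, for every $\alpha$ and $m$, we have $e_m=k$ for all sufficiently large $K$. In particular, $m^*\to\infty$ as $K\to\infty$.*

## 4. Examples

### 4·1. Linear Bayes rules

Let $x_j$ be the largest zero of the univariate Hermite polynomial $h_j$, so that $x_1=0$, $x_2=1$ and $x_3=\sqrt3$.

**Theorem 5.** *In model (5), let $k=1$ and $f(z)=\mathrm{sign}(z-t)$. Let $j$ be the smallest integer with $|t|\le x_j$. Then $m^*\le\max(2,2j-1)$, and for each $\alpha$ equality holds for all sufficiently large $K$.*

For weak margins, the sample size in Corollary 1 is therefore of order $p$ when $t=0$, of order $p^{3/2}$ when $0<|t|\le1$, of order $p^{5/2}$ when $1<|t|\le\sqrt3$, and so on. The rule $\mathrm{sign}(X_1+0.5)$ of § 1 falls in the second case. The proof uses mean-zero sign-matching polynomials, an idea taken from Diakonikolas et al. (2022).

### 4·2. Misleading directions

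**Theorem 6.** *Let $k=1$. For every $m\ge2$ and $\pi\in(0,1)$ there is a model (4), with $f$ the sign of a polynomial, that has the following properties under Assumption 1.*

*(i) Every law in the model for which $\eta(X)$ is a function of $B^{\mathrm T}X$ has $E(YX)=\beta B$ with $\beta\ge\delta/2$.*

*(ii) The error level satisfies $0<e_m<1$.*

The sample mean of $YX$ has mean squared error at most $p/n$. By (i), its direction is consistent under (1) whenever $n/p\to\infty$. By (ii), once $\eta$ may depend on the other predictors, methods of type (a) or (b) are inconsistent at sample sizes up to almost $p^{(m+1)/2}$, although the Bayes rule and the margin are unchanged. The method of § 2·2 still recovers part of the direction.

## 5. Discussion

The level sets used by Shin et al. (2017) support dimension reduction without model (1). With normal predictors, the price in sample size is described by (6) and (9), and neither formula involves $p$.

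Three limitations remain. First, the lower bounds concern two restricted classes of method and are not statements about all polynomial-time algorithms. We have not shown that our own estimator belongs to either class at the stated sample sizes. Second, the constants in the upper bounds come from compactness, so we give no rate in $\varepsilon$ and do not describe the transitions at $n\asymp p^{m/2}$. Third, the proofs use normality and a known covariance matrix throughout.

## Appendix

### A·1. Preliminaries

We use three standard facts about Gaussian polynomials (Janson, 1997).

(F1) For standard normal $X$ and any tensor $A$, $E\langle H_j(X),A\rangle^2\le\|A\|_{\mathrm F}^2$, with equality if $A$ is symmetric. Different orders are orthogonal. For symmetric $A$, the derivative of $\langle H_j,A\rangle$ along $v$ is $j^{1/2}\langle H_{j-1},A(v)\rangle$, where $A(v)$ is the contraction with $v$.

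(F2) Let $\xi,\xi'$ be jointly normal, each standard normal, with cross-covariance of operator norm $\omega$. If $\Lambda$ is a combination of Hermite polynomials of degree exactly $j$, then $|E\Lambda(\xi)\Lambda(\xi')|\le\omega^jE\Lambda(\xi)^2$.

(F3) A polynomial $F$ of degree at most $j$ in standard normal variables satisfies $\|F\|_s\le(s-1)^{j/2}\|F\|_2$ for $s\ge2$.

Give $\mathcal E$ the weak topology of $L^2$.

**Lemma A1.** *The space $\mathcal C\times\mathcal E$ is compact, and $(C,\zeta)\mapsto E\{\zeta\varphi(G,W)\}$ is continuous for every square-integrable $\varphi$. Let $\varphi_1,\varphi_2,\ldots$ be such functions, and let the open set $\mathcal O$ contain every pair at which all the corresponding expectations vanish. Then there are $i_0$ and $\kappa>0$ such that $\mathcal O$ contains every pair with $|E\{\zeta\varphi_i(G,W)\}|\le\kappa$ for $i\le i_0$.*

*Proof.* The set $\mathcal E$ is bounded and convex, and it is strongly closed by Fatou's lemma. It is therefore weakly compact. The map $C\mapsto\varphi(G,W)$ is continuous in $L^2$ for bounded continuous $\varphi$. Approximation extends this to all $\varphi$, because the law of $(G,W)$ does not depend on $C$. This gives joint continuity. Finally, the pairs outside $\mathcal O$ that satisfy the first $i$ inequalities with $\kappa=1/i$ form decreasing compact sets with empty intersection. One of these sets is empty. ∎

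The functions $h_a(G)h_b(W)$ with $1\le|b|\le m$ form an orthonormal basis of $\mathcal Q_m(C)$. Hence $\mathcal H_m$ is compact, and the lemma applies to its neighbourhoods. The intersection $\mathcal H_\infty=\bigcap_m\mathcal H_m$ consists of the pairs for which $\zeta$ is a function of $G$. By compactness, its matrices are exactly those in $\bigcap_m\mathcal C_m$, and their largest trace is $e_\infty$.

**Lemma A2.** *Suppose that (3) holds and $k\le\dim V\le p-k$. Put $C=B^{\mathrm T}(I_p-P_V)B$. There are orthonormal $k$-frames $R$ in $V$ and $U$ in $V^\perp$ with $B=RS+UC^{1/2}$. With $G=R^{\mathrm T}X$ and $W=U^{\mathrm T}X$, we have $Z=B^{\mathrm T}X$ and $\zeta=E\{\eta(X)\mid G,W\}\in\mathcal E$.*

*Proof.* Take polar decompositions of $P_VB$ and $(I_p-P_V)B$. The last claim is the conditional Jensen inequality. ∎

We call $(C,\zeta)$ the pair induced by $V$.

### A·2. Proof of Theorem 1

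By (F1), every matrix $A$ satisfies

$$E\langle\Phi_V(X),A\rangle^2\le\|A\|_{\mathrm F}^2.\tag{A1}$$

Taking $A=T_V$ and using $|Y|=1$ gives $\|T_V\|_{\mathrm F}\le1$. The number of columns of $\Phi_V$ is at most $L=m(r+1)^Np^{m-1}$. Put

$$\gamma_0=2(p/n_0)^{1/2}+(pL)^{1/2}/n_0.$$

**Lemma A3.** *Conditionally on $V=V_{t-1}$,*

$$E\{\lambda_{\max}(M_V)-v_t^{\mathrm T}M_Vv_t\}\le6d^{-1/2}+5d^{1/2}\gamma_0.$$

*Proof.* Consider a stage with $\dim\mathcal A=p_s$ and batch size $n_s$, conditionally on the earlier batches. Write $T$, $M$ and $\hat M$ for the restrictions to $\mathcal A$, and let $E_i=\hat T_i-T$. By (A1), for a fixed unit vector $u$ and a fixed matrix $A$,

$$E\|u^{\mathrm T}E_iA\|^2\le\|A\|_{\mathrm F}^2/n_s,\qquad E\|E_iA\|_{\mathrm F}^2\le p_s\|A\|_{\mathrm F}^2/n_s.$$

Since the batches are independent,

$$E\|E_iT^{\mathrm T}\|_{\mathrm F}^2\le\frac{p_s}{n_s},\qquad E\|E_1E_2^{\mathrm T}u\|^2\le\frac{p_sL}{n_s^2},\qquad E\|E_1E_2^{\mathrm T}\|_{\mathrm F}^2\le\frac{p_s^2L}{n_s^2}.$$

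The error $\Delta=\hat M-M$ is the symmetric part of $E_1T^{\mathrm T}+TE_2^{\mathrm T}+E_1E_2^{\mathrm T}$. Therefore

$$E\|\Delta u\|\le\gamma,\qquad E\|\Delta\|_{\mathrm F}\le p_s^{1/2}\gamma,\qquad\gamma=2(p_s/n_s)^{1/2}+(p_sL)^{1/2}/n_s.\tag{A2}$$

In Step 2, let $u$ be a leading unit eigenvector of $M$, with eigenvalue $\lambda$, and let $Q$ project onto the discarded eigenvectors of $\hat M$. Their eigenvalues are at most $\mu=4p_s^{-1/2}\|\hat M\|_{\mathrm F}$. Taking the inner product of $\lambda u=\hat Mu-\Delta u$ with $Qu$ gives

$$\lambda\|Qu\|^2\le\mu+\|\Delta u\|.$$

Because $M-\lambda uu^{\mathrm T}$ is positive semidefinite, the largest eigenvalue of $M$ on the retained space is at least $\lambda(1-\|Qu\|^2)$. By (A2) and $\|M\|_{\mathrm F}\le1$, the expected decrease in the largest eigenvalue is at most $4p_s^{-1/2}+5\gamma$.

At stage $s$ we have $p_s\le16^{-s}p$ and $n_s\ge2^{-s}n_0$, so $\gamma\le2^{-s}\gamma_0$. The dimensions in Step 2 exceed $d$ and decrease by a factor of at least 16. The expected decreases thus sum to at most $6d^{-1/2}+10\gamma_0$. Step 3 loses at most $2\|\Delta\|_{\mathrm F}$, whose mean is at most $2d^{1/2}\gamma_0$. The result follows because $d\ge16$. ∎

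We next show that few of the selected directions can have a large value of $v_t^{\mathrm T}M_{V_{t-1}}v_t$. Let $F$ be the $L^2$ projection of $2\eta-1$ onto the polynomials of degree at most $N+m$, and put $\Gamma=E(\nabla F\nabla F^{\mathrm T})$. Then $\mathrm{tr}(\Gamma)\le N+m$. For any $V$,

$$F(x)=\sum_{|a|+j\le N+m}h_a(x_V)\langle H_j(x_\perp),T_{a,j}\rangle,\qquad T_{a,j}=E\{Yh_a(X_V)H_j(X_\perp)\}.$$

For $v\in V^\perp$, (F1) gives $v^{\mathrm T}\Gamma v=\sum_{a,j\ge1}j\|T_{a,j}(v)\|_{\mathrm F}^2\ge v^{\mathrm T}M_Vv$. The vectors $v_t$ are orthonormal, so

$$\sum_{t=1}^rv_t^{\mathrm T}M_{V_{t-1}}v_t\le N+m.$$

By Lemma A3, the variable $\lambda_*=\min_{k\le t<r}\lambda_{\max}(M_{V_t})$ satisfies

$$E\lambda_*\le\frac{N+m}{r-k}+6d^{-1/2}+5d^{1/2}\gamma_0.\tag{A3}$$

Let $V\subset\hat V$ attain this minimum, and let $(C,\zeta)$ be its induced pair. For $|a|\le N$ and $1\le|b|\le m$, we can write $h_a(G)h_b(W)=\langle\Phi_V(X),A\rangle$, where $\|A\|_{\mathrm F}=1$ and the columns of $A$ lie in $\mathrm{span}(U)$. Thus $A$ has rank at most $k$ and nuclear norm at most $k^{1/2}$. Since $h_a(G)h_b(W)$ has mean zero,

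$$2|E\{\zeta h_a(G)h_b(W)\}|=|\langle T_V,A\rangle|\le(k\lambda_*)^{1/2}.\tag{A4}$$

Let $\mathcal O$ be any open set containing $\mathcal H_m$, and choose $N$ and $\kappa$ by Lemma A1. The bound (A3) can be made arbitrarily small by choosing first $r$ and $d$, and then $c$ in the condition $n\ge cp^{m/2}$. Markov's inequality and (A4) give the following conclusion.

(P) *For each open $\mathcal O\supset\mathcal H_m$ and each $\varepsilon'>0$, the constants can be chosen so that, throughout the model, with probability at least $1-\varepsilon'$ some $V\subset\hat V$ induces a pair in $\mathcal O$.*

Take $\mathcal O=\{\mathrm{tr}(C)<e_m+\varepsilon/2\}$ and $\varepsilon'=\varepsilon/(2k)$. Since $\mathcal L(\hat V)\le\mathcal L(V)\le k$, Theorem 1 follows. ∎

### A·3. Proof of Theorem 2

We hide a random frame behind matched moments, as in Diakonikolas et al. (2017). Fix $(C,\zeta)\in\mathcal H_m$, regard $\zeta$ as a function of $(G,W)$, and write $\zeta_0(G)=E(\zeta\mid G)$. Fix an orthonormal $k$-frame $R$. Let $U$ be a uniformly distributed orthonormal $k$-frame in its orthogonal complement, which has dimension $p'=p-k$. Put

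$$B_U=RS+UC^{1/2},\qquad\eta_U(x)=\zeta(R^{\mathrm T}x,U^{\mathrm T}x).\tag{A5}$$

Each such pair satisfies (3). Expectations below include the average over $U$.

For an independent copy $U'$, let $\omega=\|U^{\mathrm T}U'\|_{\mathrm{op}}$. Each entry of $U^{\mathrm T}U'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{p'}$. Bounding $\omega$ by the Frobenius norm gives

$$E\omega^j\le(k^2j/p')^{j/2}\quad(j\ge2),\qquad\mathrm{pr}(\omega>u\mid U)\le2k^2e^{-p'u^2/(2k^2)}.\tag{A6}$$

**Lemma A4.** *Let $T$ be the output of a method of type (a) or (b), and let $\xi(U)$ take values in the same Hilbert space. Suppose that both have norms bounded independently of $p$. Then, with suitable admissible query errors in case (b),*

$$E\langle T,\xi(U)\rangle=\langle ET,E\xi(U)\rangle+o(1).$$

*Proof.* We may assume that $E\xi=0$ and $\|\xi\|\le1$. Let $\mathcal F$ be generated by $(G_i,Y_i)$ for $i=1,\ldots,n$, where $G_i=R^{\mathrm T}X_i$. This field is independent of $U$. Given $\mathcal F$ and $U$, the remaining components of the $X_i$ are independent, with densities $\ell_i(U^{\mathrm T}x)$ relative to the standard normal law, where

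$$\ell_i(w)=\frac{\zeta(G_i,w)}{\zeta_0(G_i)}\ \ (Y_i=1),\qquad\ell_i(w)=\frac{1-\zeta(G_i,w)}{1-\zeta_0(G_i)}\ \ (Y_i=-1).$$

By Definition 1, $\ell_i-1$ has no Hermite component of degree at most $m$. Put $\chi_i=\|\ell_i-1\|_2^2$. With $0/0=0$,

$$E\chi_i=E\big[\mathrm{var}(\zeta\mid G)/\{\zeta_0(1-\zeta_0)\}\big]\le1.\tag{A7}$$

*Case* (a). Replacing $T$ by its approximation, we may take it to be a polynomial of degree at most $D$ with $E\|T\|^2=O(1)$. Choose $\bar n$ so that $\bar n/n\to\infty$ and $D^3\theta\to0$, where $\theta=k^2\bar n^{2/(m+1)}/p'$. By (A7), the event $\sum_i\chi_i>\bar n$ has probability $o(1)$. Its contribution to $E\langle T,\xi\rangle$ is $o(1)$ by the Cauchy–Schwarz inequality.

Condition on $\mathcal F$ outside this event. Write $E_0$ for expectation when the remaining components are standard normal; the norms below refer to this law. Let $\Lambda_{U,j}$ be the Hermite component of degree $j$ of $\prod_i\ell_i(U^{\mathrm T}X_i)$. Expand the product in the factors $\ell_i-1$. The terms are orthogonal, and a term with $s$ factors contains only degrees of at least $s(m+1)$. Thus $\Lambda_{U,j}=0$ for $1\le j\le m$, and

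$$\|\Lambda_{U,j}\|_2^2\le\sum_{1\le s\le j/(m+1)}\bar n^s/s!\le2\bar n^{j/(m+1)}.$$

By (F2) and (A6), both $E_U\Lambda_{U,j}$ and $E_U\{\xi(U)\Lambda_{U,j}\}$ have squared $L^2$ norm at most

$$E_{U,U'}|E_0(\Lambda_{U,j}\Lambda_{U',j})|\le2(j\theta)^{j/2}=:b_j^2\qquad(j\ge1).$$

Moreover,

$$\sum_{j=1}^{2D}D^{j/2}b_j\le2^{1/2}\sum_{j\ge1}(2D^3\theta)^{j/4}=o(1).\tag{A8}$$

For any real polynomial $F$ of degree at most $D$, Hölder's inequality and (F3) give

$$|E(F^2\mid\mathcal F)-E_0F^2|\le\sum_{j=1}^{2D}\|F\|_{2+2/D}^2\,\|E_U\Lambda_{U,j}\|_{D+1}\le e^2E_0(F^2)\sum_{j=1}^{2D}D^{j/2}b_j.$$

Applying this to the coordinates of $T$ shows that $E_0\|T\|^2\le2E(\|T\|^2\mid\mathcal F)$ for large $p$. Since $E\xi=0$,

$$|E(\langle T,\xi\rangle\mid\mathcal F)|=\Big|\sum_{j=1}^DE_0\big\langle T,E_U(\xi\Lambda_{U,j})\big\rangle\Big|\le\{2E(\|T\|^2\mid\mathcal F)\}^{1/2}\sum_{j=1}^Db_j.$$

Taking expectations and using (A8) proves the claim.

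*Case* (b). We use the average-correlation argument of Feldman et al. (2017). Let $P_0$ be the law of $(X,Y)$ with class probability $\zeta_0(R^{\mathrm T}x)$, and let $l_U$ be the likelihood ratio of (A5) to $P_0$ for one observation. By (F2) and (A7),

$$|E_{P_0}\{(l_U-1)(l_{U'}-1)\}|\le\omega^{m+1}.$$

Suppose that the mean of a given query exceeds its $P_0$-mean by more than $n^{-1/2}$ on a set of frames of probability $a>0$. Average $l_U-1$ over this set and apply the Cauchy–Schwarz inequality. For every $u>0$, this gives

$$n^{-1}\le u^{m+1}+2a^{-1}k^2e^{-p'u^2/(2k^2)}.$$

With $u=(2n)^{-1/(m+1)}$ we obtain $a\le4nk^2e^{-p'u^2/(2k^2)}$. Negative deviations satisfy the same bound.

Run the method with the exact $P_0$-means as answers. Its queries and output are then independent of $U$. By a union bound and condition (b), all these answers are admissible for (A5) with probability $1-o(1)$. Use them whenever they are admissible. The actual output then equals an output independent of $U$ with probability $1-o(1)$, which proves the claim. ∎

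Now choose $(C,\zeta)$ with $\mathrm{tr}(C)=e_m$. We have

$$E(B_UB_U^{\mathrm T})=R(I_k-C)R^{\mathrm T}+\frac{\mathrm{tr}(C)}{p'}(I_p-RR^{\mathrm T}).$$

Lemma A4 and the bound on $\dim\tilde V$ give $E\,\mathrm{tr}(P_{\tilde V}B_UB_U^{\mathrm T})\le k-e_m+o(1)$. Hence $E\mathcal L(\tilde V)\ge e_m-o(1)$. ∎

### A·4. Proof of Proposition 2

For the lower bound, use (A5) with a pair in $\mathcal H_\infty$ of trace $e_\infty$. The data are independent of $U$, so the last calculation applies to every estimator.

The upper bound is a weak regularity argument of the kind introduced by Frieze & Kannan (1999). For a halfspace $\Omega$, put

$$D_V(\Omega)=E\big[Y\{I(X\in\Omega)-\mathrm{pr}(X\in\Omega\mid P_VX)\}\big].$$

Let $u_n$ be the largest error of the sample means of $YI(X\in\Omega)$ over all halfspaces, including $\mathbb R^p$. The Vapnik–Chervonenkis bound gives $Eu_n=O\{(p/n)^{1/2}\}$. The conditional probability above is an average of halfspace indicators. Hence the sample version of $D_V(\Omega)$ has error at most $2u_n$, simultaneously for all $V$ and $\Omega$.

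Start with any $k$-dimensional $V$. At each of $r$ steps, maximize the absolute sample value to within $1/n$, and add the normal of the selected halfspace to $V$. This increases $E\{E(Y\mid P_VX)^2\}$ by at least $D_V(\Omega)^2$. The total increase is at most one, so at some step

$$\sup_\Omega|D_V(\Omega)|\le r^{-1/2}+4u_n+1/n.$$

Apply Lemma A1 to the functions $I\{(G,W)\in\Omega\}-\mathrm{pr}\{(G,W)\in\Omega\mid G\}$, where $\Omega$ runs over the rational halfspaces of $\mathbb R^{2k}$. A finite signed measure is determined by its values on halfspaces, so the pairs orthogonal to all these functions form $\mathcal H_\infty$. For the pair induced by $V$, each of the expectations is half a value of $D_V$. The proof now ends as for Theorem 1, with $r$ and $n/p$ sufficiently large. If $p<r+2k$, return $\mathbb R^p$. ∎

### A·5. Proof of Theorem 3

The function

$$\mathcal R_j(C,\zeta)=\tfrac12E\big[(\zeta-\pi)\{f(Z)-g_j(G)\}\big]$$

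is continuous by Lemma A1. The $g_j$ are dense in $L^2$ among the sign-valued functions, so $\inf_j\mathcal R_j$ equals the quantity maximized in (9), including the factor $1/2$. This infimum is upper semicontinuous, and the maximum is attained.

(i) The open sets $\{\mathcal R_j<\rho_m+\varepsilon/4\}$ cover $\mathcal H_m$. Choose $j_0$ so that the first $j_0$ of them cover it, and apply (P) to their union with $\varepsilon'=\varepsilon/4$. For an induced pair with frame $R$, the rule $g_j(R^{\mathrm T}x)$ has excess risk exactly $\mathcal R_j(C,\zeta)$.

For $j\le j_0$, the map $R\mapsto g_j(R^{\mathrm T}x)$ is uniformly continuous in $L^2$ on the $k$-frames of an $r$-dimensional space. A sufficiently fine net, of size independent of $p$, therefore adds at most $\varepsilon/4$. By Hoeffding's inequality, empirical minimization over the resulting finite class adds $O(n_0^{-1/2})$ in expectation. This is at most $\varepsilon/4$ when $c$ is large. Since $\mathcal R\le1$, part (i) follows.

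(ii) Use (A5) with a maximizing pair. Applying (F2) conditionally on $G$ gives

$$\|E_U\eta_U-\zeta_0(R^{\mathrm T}\cdot)\|_2^2\le E\omega^{m+1}\to0.$$

By Lemma A4 and $|E\tilde g|\le1$,

$$2E\mathcal R(\tilde g)=E|\zeta-\pi|-E\langle\tilde g,\eta_U-\pi\rangle\ge E|\zeta-\pi|-E|\zeta_0-\pi|-o(1).\qquad∎$$

### A·6. Proof of Corollary 1

In model (5), Jensen's inequality gives, for every event $A$,

$$E(|\zeta-\pi|I_A)\ge K^{-1/\alpha}\,\mathrm{pr}(A)^{1+1/\alpha}.\tag{A9}$$

The same holds with $\eta(X)$ in place of $\zeta$. With $W'$ an independent copy of $W$, put

$$\Psi(C)=E\,\mathrm{var}\{f(Z)\mid G\}=\tfrac12E\{f(SG+C^{1/2}W)-f(SG+C^{1/2}W')\}^2.$$

Approximating $f$ by bounded continuous functions shows that $\Psi$ is continuous. If $\Psi(C)=0$, then $f(Z)$ is a function of $G$. Translations of $W$ preserve null sets, so $f(Z+C^{1/2}w)=f(Z)$ almost surely for each $w$. This forces $C=0$.

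For a pair in $\mathcal H_\infty$, $f(Z)=\mathrm{sign}(\zeta-\pi)$ is a function of $G$. Hence $e_\infty=0$. Since $\zeta\ne\pi$ almost surely, the expression in (9) vanishes exactly when $f(Z)$ is a function of $G$, that is, when $C=0$. Thus $\rho_m=0$ if and only if $e_m=0$, and Theorem 3 gives the risk bound.

Finally, put $\hat C=B^{\mathrm T}(I_p-\hat B\hat B^{\mathrm T})B$. The rule $\hat g$ is a function of $\hat B^{\mathrm T}X$, so, conditionally on the sample, (A9) gives

$$\Psi(\hat C)\le4\,\mathrm{pr}\{\hat g(X)\ne f(B^{\mathrm T}X)\}\le4\{K\mathcal R(\hat g)^\alpha\}^{1/(1+\alpha)}.$$

By compactness, $\|\hat B\hat B^{\mathrm T}-BB^{\mathrm T}\|_{\mathrm F}^2=2\,\mathrm{tr}(\hat C)$ tends to zero uniformly as $\mathcal R(\hat g)\to0$. It is bounded by $2k$, so Markov's inequality completes the proof. ∎

### A·7. Proof of Theorem 4

If $(C,\zeta)\in\mathcal H_m$ and $q\in\mathcal Q_m(C)$, then $0=E\{(\zeta-\pi)q\}=E\{|\zeta-\pi|f(Z)q\}$. Consequently,

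$$E(|\zeta-\pi|\,|q|)\le2E\big[\{f(Z)q\}_-\big].\tag{A10}$$

In particular, $C\notin\mathcal C_m$ if some nonzero $q\in\mathcal Q_m(C)$ has $f(Z)q\ge0$.

(i) Scale the $F_i$ so that $\|\nu_i\|=1$. Any $v\ne0$ has $\nu_i^{\mathrm T}v\ne0$ for some $i$. For small $s>0$, $f$ then has opposite signs near $z_i-sv$ and $z_i+sv$, so $v$ is not invariant.

Fix an integer $l>\max(1,k/\alpha)$, and let $P_i$ be the Taylor polynomial of degree $l$ of $F_i$ at $z_i$. Below, $c_1,c_2,\ldots$ are positive constants that do not depend on $C$. For almost all $z$,

$$\{f(z)P_i(z)\}_-\le c_1\|z-z_i\|^{l+1}.\tag{A11}$$

Near $z_i$ this holds because a wrong sign implies $|P_i|\le|P_i-F_i|$. Away from $z_i$ it follows from the degree of $P_i$.

Let $\sigma=\|C\|_{\mathrm{op}}^{1/2}$ be positive and small. Since the $\nu_i$ form a basis, some $i$ has $s=\|C^{1/2}\nu_i\|\in[c_2\sigma,\sigma]$. Put

$$\xi=\nu_i^{\mathrm T}C^{1/2}W/s,\qquad\tau=\nu_i^{\mathrm T}(SG-z_i)/s,\qquad A=\{\|SG-z_i\|\le s/2\}.$$

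Then $\xi$ is standard normal and independent of $G$, and $\mathrm{pr}(A)\ge c_3\sigma^k$. On $A$ we have $|\tau|\le1/2$, $\|Z-z_i\|\le\sigma(1+\|W\|)$ and

$$|P_i(Z)/s-\xi-\tau|\le c_4\sigma(1+\|W\|)^l.$$

Uniformly on $A$ and for $|u|\le1$, it follows that

$$E\{s^{-1}P_i(Z)(\xi+u)^2\mid G\}=2u+\tau(1+u^2)+O(\sigma).$$

The left-hand side is a polynomial in $u$ of degree at most two. For small $\sigma$ it has opposite signs at $u=\pm1$, and hence a unique root $u(G)$ in $(-1,1)$. Therefore

$$q=I_A\,s^{-1}P_i(Z)\{\xi+u(G)\}^2\in\mathcal Q_{l+2}(C).\tag{A12}$$

For small $\sigma$, $|q|\ge1$ on $A\cap\{2\le\xi\le3,\ \|W\|\le4\}$. This event has probability $c_5\,\mathrm{pr}(A)$. By (A11), $E[\{f(Z)q\}_-]\le c_6\sigma^l\,\mathrm{pr}(A)$. If $C\in\mathcal C_{l+2}$, then (A9) and (A10) give $\mathrm{pr}(A)^{1/\alpha}\le c_7\sigma^l$. This is impossible for small $\sigma$, because $l>k/\alpha$.

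Zero is thus an isolated point of $\mathcal C_{l+2}$. The sets $\mathcal C_m\setminus\{0\}$ for $m\ge l+2$ are compact and decreasing, and their intersection is empty because $e_\infty=0$. One of them is empty, so $m^*<\infty$.

(ii) Let $f=\mathrm{sign}(F)$ almost everywhere. After removing squared factors we may assume that $F$ is square-free. The common real zeros of $F$ and $\nabla F$ then have dimension at most $k-2$, and there are none if $k=1$. The polynomial $F$ vanishes on each patch in Assumption 4, because it changes sign there. We can therefore move the $z_i$ slightly along their patches so that the gradients $\nabla F(z_i)$ are nonzero and linearly independent.

Repeat the construction (A12) with $P_i=F/\|\nabla F(z_i)\|$ and $l=\deg F$. Now $f(Z)q\ge0$ exactly. Hence there is $\sigma_0>0$, independent of $\alpha$ and $K$, such that $\mathcal C_{l+2}$ contains no $C$ with $0<\|C\|_{\mathrm{op}}<\sigma_0^2$.

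Next let $\|C\|_{\mathrm{op}}\ge\sigma_0^2$. Since $\Psi(C)>0$, there is $g\in\mathbb R^k$ for which $F(Sg+C^{1/2}W)$ takes both signs with positive probability. Polynomials are dense in Gaussian $L^4$. Approximating the indicators of the two sign sets gives polynomials $s_+$ and $s_-$ with

$$E\{F(Sg+C^{1/2}W)s_+(W)^2\}>0>E\{F(Sg+C^{1/2}W)s_-(W)^2\}.$$

These inequalities persist on a product neighbourhood of $(C,g)$, and they show that $s_+$ and $s_-$ are linearly independent. At each point of the neighbourhood, a unique convex combination $s_*$ of the two makes the expectation zero, and $s_*\ne0$. Restricting $F(Z)s_*(W)^2$ to values of $G$ in a small ball about $g$ gives a nonzero conditionally centred $q$ with $f(Z)q\ge0$.

A neighbourhood of $C$ is thus disjoint from $\mathcal C_m$ for some $m$ that does not depend on $\alpha$ or $K$. Finitely many such neighbourhoods cover the compact set $\{\|C\|_{\mathrm{op}}\ge\sigma_0^2\}$, which proves (ii).

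(iii) We prove a slightly stronger statement, for use below.

(Q) *If no nonzero polynomial $q$ of degree at most $m$ has both $Eq(Z)=0$ and $fq\ge0$ almost everywhere, then $I_k\in\mathcal C_m$ for all sufficiently large $K$.*

Consider the vectors $[E\{w(Z)f(Z)h_b(Z)\}]_{1\le|b|\le m}$, where $w$ ranges over the positive Borel functions bounded away from zero and infinity. They form a convex set. If this set omitted zero, separation would give a nonzero mean-zero polynomial $q$ of degree at most $m$ with $E(wfq)\ge0$ for all such $w$. That would imply $fq\ge0$ almost everywhere.

Some $w$ therefore gives the zero vector. Scale it so that $w\le\min(\pi,1-\pi)$. When $C=I_k$ we have $W=Z$, so $\zeta=\pi+w(Z)f(Z)$ gives a hidden pair for all $K\ge E\{w(Z)^{-\alpha}\}$. This proves (Q). A nonzero polynomial vanishes only on a null set, so (iii) follows. ∎

### A·8. Proof of Theorem 5

First let $0<C<1$. Then $f(Z)=\mathrm{sign}(W-\tau)$, where $\tau=(t-SG)/C^{1/2}$ has a positive continuous density. For $0<u\le1/4$, put

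$$q=I(|\tau|\le u)(W-\tau)(1+\tau W)\in\mathcal Q_2(C).$$

This has the wrong sign only when $|W|>1/u$, so the right-hand side of (A10) is $O[\exp\{-1/(4u^2)\}]$. Applying (A9) to $\{|\tau|\le u,\ 2\le W\le3\}$ bounds the left-hand side below by a positive multiple of $u^{1+1/\alpha}$. Letting $u\to0$ shows that $\mathcal C_2\subset\{0,1\}$.

It remains to treat $C=1$. On the polynomials of degree at most $i-1$, the quadratic form $s\mapsto E\{Zs(Z)^2\}$ is represented in the Hermite basis by the Jacobi matrix, whose eigenvalues are the zeros of $h_i$. The ratio $E(Zs^2)/E(s^2)$ therefore has range $[-x_i,x_i]$. Since $|t|\le x_j$, there is a nonzero $s$ of degree at most $j-1$ for which $q=(Z-t)s(Z)^2$ has mean zero. By (A10), $1\notin\mathcal C_{2j-1}$. This proves the upper bound, and also the equality when $j=1$.

Let $j\ge2$. A nonzero polynomial $q$ of degree at most $2j-2$ with $fq\ge0$ equals $z-t$ times a nonnegative polynomial. The latter has even degree at most $2j-4$, so it is a sum of squares of polynomials of degree at most $j-2$. Since $|t|>x_{j-1}$, the contributions of these squares to $Eq(Z)$ all have the same strict sign. Thus $Eq(Z)\ne0$, and (Q) gives $e_{2j-2}=1$ for large $K$. ∎

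### A·9. Proof of Theorem 6

Let $f_0$ be the sign of a monic polynomial of odd degree greater than $m$ whose roots are all simple and lie in $[-1,1]$. For $\mu\in[-\infty,\infty]$ and a polynomial $q$ of degree at most $m$ with $Eq(W)=0$ and $Eq(W)^2=1$, consider

$$E\big[\{f_0(\mu+W)q(W)\}_-\big].$$

For finite $\mu$ this is positive, because $q$ has at most $m$ sign changes. At $\mu=\pm\infty$ it equals $E|q(W)|/2>0$. By continuity and compactness it has a lower bound $c_0\in(0,1]$.

Put $\delta=c_0\min(\pi,1-\pi)$, $a=\delta/4$ and $f(z)=f_0(z/a)$. For $C=a^2$ we have $f(Z)=f_0(SG/a+W)$. Hence every $q\in\mathcal Q_m(C)$ satisfies

$$E\big[w_\pi\{f(Z)\}\{f(Z)q\}_-\mid G\big]\ge\delta\{E(q^2\mid G)\}^{1/2}\ge\delta E\big[\{f(Z)q\}_+\mid G\big].$$

Proposition 1 gives $a^2\in\mathcal C_m$, so $e_m>0$.

The signs of $f(Z)$ and $Z$ agree when $|Z|>a$. Thus every $\zeta\in\mathcal E$ satisfies

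$$E\{(\zeta-\pi)Z\}\ge\delta E|Z|-2a\ge\delta/4.$$

It follows that $1\notin\mathcal C_1$, and compactness gives $e_m<1$. If $\eta(X)$ is a function of $Z=B^{\mathrm T}X$, then $E(YX)=2E\{(\eta-\pi)Z\}B$, which proves (i). ∎

### A·10. Proof of Proposition 1

The orthogonal projection of $\mathcal E$ onto the closed space $\mathcal Q_m(C)$ is convex and weakly compact. It contains zero exactly when $C\in\mathcal C_m$. If it does not, its element $q$ of smallest norm satisfies $E(\zeta q)\ge Eq^2>0$ for all $\zeta\in\mathcal E$. The converse is immediate.

In model (4), $E(\zeta q)=E\{|\zeta-\pi|f(Z)q\}$, and $|\zeta-\pi|$ ranges freely over $[\delta,w_\pi\{f(Z)\}]$. Pointwise minimization gives (7). ∎
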